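\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\title{Analysis of Unscaled Limited-Memory BFGS on Piecewise Linear Functions: Convergence with $n-1$ Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Both full BFGS and scaled limited-memory BFGS (L-BFGS) can converge to non-optimal points of convex piecewise linear functions. We analyze L-BFGS with $m$ updates of a fixed matrix $\gamma I$, using any Armijo-Wolfe line search, on a maximum of affine functions on $\R^n$ that is bounded below and in general position. We show that if $m=n-1$ and $\gamma$ exceeds an explicit multiple of the initial optimality gap, the iterates converge to the minimizer. Asymptotically, every $n$ iterations multiply the gap by at most $1-c_1$, where $c_1$ is the Armijo parameter, \emph{regardless} of conditioning. The restriction on $\gamma$ is not needed if $n\le3$ or if a standard angle test is added, and the same rate holds locally for maxima of smooth convex functions with a nondegenerate sharp minimizer. In contrast, for every other $m$ between $1$ and $n$ the method can converge to a non-optimal point, however large $\gamma$ is. These results supply a mechanism for an unexplained observation of Asl and Overton: in ten variables, unscaled L-BFGS works better with nine updates than with ten.
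\end{abstract}

\section{Introduction}

Quasi-Newton methods are often applied to nonsmooth functions as if these were smooth. For the limited-memory BFGS (L-BFGS) method, the theory of this practice consists mostly of examples of failure. In this paper we prove that one version of the method minimizes almost every convex piecewise linear function, in any dimension, and we show that this property depends on storing exactly the right number of updates.

Lewis and Overton \cite{LO13} documented the reliability of full BFGS with an Armijo-Wolfe line search on nonsmooth problems. Success has been proved for the Euclidean norm \cite{GL18}, for unbounded functions with two affine pieces \cite{XW17}, and recently, by Xie \cite{Xie26}, for all coercive positively homogeneous convex functions and locally near the unique minimizer of a polyhedral function. However, the same paper shows that full BFGS can converge to a non-optimal vertex of a convex function of two variables with four affine pieces. Rates are also delicate: Chen \cite{Che26} gives semialgebraic examples in $\R^4$ on which, with a fixed line search, the linear rate is arbitrarily poor.

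The L-BFGS method \cite{Noc80,LN89} builds its inverse Hessian approximation afresh at each iteration, by applying the latest $m$ updates to a multiple of the identity. In the \emph{scaled} method this multiple is recomputed from the latest step; in the \emph{unscaled} method it is one. Asl and Overton \cite{AO21} proved that scaled L-BFGS with $m=1$ and a standard line search converges to a non-optimal point of
\begin{equation}\label{two}
a|x^{(1)}|+\sum_{i=2}^n x^{(i)}
\end{equation}
when $a\ge2\sqrt{n-1}$, and they asked whether scaling is inadvisable for nonsmooth problems in general. They later showed that the unscaled method with $m=1$ succeeds on \eqref{two} \cite{AO26}. We know of no other convergence result for the unscaled method on a nonsmooth function.

The last experiment in \cite{AO21} concerns the functions that we study here,
\begin{equation}\label{fdef}
f(x)=\max_{1\le i\le p}\ \{a_i^Tx+b_i\},\qquad x\in\R^n,\quad n\ge2.
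\end{equation}
With random data, $n=10$ and $p=50$, the median accuracy of the scaled method was never better than $10^{-2}$. The unscaled method reached about $10^{-9}$ with $m=9$, but it did worse with $m=10$, on this instance and on many others. No explanation was offered.

Our explanation is as follows. When the initial matrix is a fixed multiple $\gamma I$ and the steps are short, the search direction is nearly orthogonal to \emph{all} the stored gradient differences. The last $m+1$ pieces visited then decrease at nearly the same rate, and the Wolfe condition forces the line search to find a different piece. So L-BFGS acts as an active set method that always releases its oldest piece. For $m=n-1$ it moves parallel to edges, like the simplex method, and near a vertex it tests all $n+1$ edges in turn. We show that this behavior, once established, persists, and that it yields convergence to the minimizer at a rate depending only on $n$ and the Armijo parameter. With fewer updates the method can jam at a face of positive dimension. With $n$ updates it can skip the one edge that leads downhill.

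Some ingredients have precedents. Orthogonality to the stored gradient differences is classical for quadratics with exact line searches \cite{Noc80,KON98}, although here it has a different cause. Directions that decrease several pieces equally are those of gradient projection \cite{Ros60} and of descent methods for Chebyshev approximation \cite{Che66}. Closest in spirit is the work of Gebken \cite{Geb25}, who obtains criticality, and shows that quasi-Newton methods explore the pieces of a piecewise smooth function, under assumptions on the iterates and on the eigenvalues of the matrices.

The paper is organized as follows. In \S\ref{sec:method} we define the method and prove the orthogonality estimate. In \S\ref{sec:conv} we prove the main result, Theorem~\ref{main}, followed by a version with an angle test and a local version for smooth pieces. In \S\ref{sec:fail} we show that the theorem is false for $m\le n-2$ and for $m=n$, deferring the constructions to Appendices~\ref{appA} and~\ref{appB}. We describe what remains open in \S\ref{sec:end}.

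\section{The L-BFGS Method with a Fixed Initial Matrix}\label{sec:method}

Fix $0<c_1<c_2<1$, an integer $m\ge1$ and $\gamma>0$. We write $|\cdot|$ for the Euclidean norm, and
\[
f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad k'=\max(0,k-m).
\]
A steplength $t>0$ satisfies the Armijo and Wolfe conditions along $d_k$ if
\begin{gather}
f(x_k+td_k)\le f_k+c_1t\,g_k^Td_k,\label{armijo}\\
\nabla f(x_k+td_k)\text{ exists and }\nabla f(x_k+td_k)^Td_k\ge c_2\,g_k^Td_k.\label{wolfe}
\end{gather}

\begin{quote}
\textbf{Algorithm 1 (L-BFGS-$m$ with initial matrix $\gamma I$).}
Given $x_0$ at which $f$ is differentiable, for $k=0,1,2,\ldots$:
\begin{enumerate}
\item Obtain $H_k$ from $H=\gamma I$ by applying, for $j=k',\ldots,k-1$, the updates
\[
H\leftarrow V_j^THV_j+\delta_jw_jw_j^T.
\]
\item Set $d_k=-H_kg_k$, choose any $t_k$ satisfying \eqref{armijo} and \eqref{wolfe}, and set $s_k=t_kd_k$ and $x_{k+1}=x_k+s_k$.
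\item Set $y_k=g_{k+1}-g_k$, \ $\delta_k=s_k^Ty_k$, \ $w_k=s_k/\delta_k$, \ $V_k=I-y_kw_k^T$.
\end{enumerate}
\end{quote}

The unscaled method is the case $\gamma=1$. For any $\gamma$, Algorithm~1 applied to $f$ is the same as the unscaled method applied to $\gamma f$.

By a \emph{run} we mean an infinite sequence generated by Algorithm~1. Runs exist from almost every $x_0$ if $f$ has the form \eqref{fdef}, is bounded below, and has distinct nonzero $a_i$. Indeed, suppose $x_k$ lies on none of the hyperplanes where two pieces agree. Then all steplengths slightly smaller than the largest Armijo steplength are acceptable, and all but finitely many of them avoid these hyperplanes again.

Define $\alpha_k=-g_k^Tw_k$. Then $y_k^Tw_k=1$ and $g_{k+1}^Tw_k=1-\alpha_k$, and the line search conditions read
\begin{equation}\label{AW}
c_1|g_k^Ts_k|\le f_k-f_{k+1},\qquad 0<\alpha_k\le\frac1{1-c_2}.
\end{equation}
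For fixed $k$, the two-loop recursion \cite[Sec.~7.2]{NW06} computes $H_kg_k=z_k$ from
\begin{align*}
q_k&=g_k,&\tau_j&=w_j^Tq_{j+1},&q_j&=q_{j+1}-\tau_jy_j&&(j=k-1,\ldots,k'),\\
z_{k'}&=\gamma q_{k'},&\beta_j&=\delta_j\tau_j-y_j^Tz_j,&z_{j+1}&=z_j+\beta_jw_j&&(j=k',\ldots,k-1).
\end{align*}
We need three consequences. Expanding the updates gives $g_k^TH_kg_k=\gamma|q_{k'}|^2+\sum_j\delta_j\tau_j^2$, so
\begin{equation}\label{aff}
g_k^TH_kg_k\ge\gamma\,\operatorname{dist}\bigl(0,\operatorname{aff}\{g_{k'},\ldots,g_k\}\bigr)^2.
\end{equation}
Next, $y_j^Tw_j=1$ gives $y_j^Tz_{j+1}=\delta_j\tau_j$, and hence
\begin{equation}\label{ident}
y_j^TH_kg_k=\delta_j\tau_j+\sum_{l=j+1}^{k-1}\beta_l\,y_j^Tw_l\qquad(k'\le j<k).
\end{equation}
Finally, by induction,
\begin{equation}\label{span}
d_k\in\spn\{g_0,\ldots,g_k\}.
\end{equation}

Inequality \eqref{aff} already extends the result of \cite{AO26} on \eqref{two} to every $m$. For that function $g_k^TH_kg_k\ge\gamma(n-1)$ and $y_k=-y_{k-1}$. The secant equation $H_ky_{k-1}=s_{k-1}$ and \eqref{wolfe} give
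\[
(1-c_2)\gamma(n-1)\le y_k^Td_k=s_{k-1}^Tg_k<\delta_{k-1},
\]
and in particular $\delta_k<t_k\delta_{k-1}$. If $f_k$ were bounded below, \eqref{armijo} would give $t_k\to0$, hence $\delta_k\to0$, a contradiction.

\subsection{Near Orthogonality to the Stored Gradient Differences}

For $k'\le j<k$ define
\[
e_{kj}=\frac{|y_j^Td_k|}{|g_k^Td_k|},\qquad \epsilon_k=\sum_{j=k'}^{k-1}e_{kj}.
\]
Then
\begin{equation}\label{slopes}
|(g_j-g_k)^Td_k|\le\epsilon_k|g_k^Td_k|\qquad(k'\le j\le k).
\end{equation}
The Wolfe condition requires $(g_{k+1}-g_k)^Td_k\ge(1-c_2)|g_k^Td_k|$. Therefore
\begin{equation}\label{new}
\epsilon_k<1-c_2\quad\Longrightarrow\quad g_{k+1}\notin\{g_{k'},\ldots,g_k\}.
\end{equation}
The next lemma is purely algebraic. It uses only the update formula and the fact that $w_l$ is the multiple of $d_l$ with $y_l^Tw_l=1$.

\begin{lemma}\label{conj}
Given positive numbers $G$, $M$ and $\sigma$, let
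\begin{equation}\label{Cdef}
K=1+2GM,\qquad B=(m+1)K^{2m+1}G^2/\sigma^2,\qquad C=(1+B)^m.
\end{equation}
Let $k'\le j<k$. Suppose that all gradients have norm at most $G$, that $|w_i|\le M$ and $\delta_i\le\gamma G^2$ for $\max(0,k-2m)\le i<k$, and that $g_l^TH_lg_l\ge\gamma\sigma^2$ for $j<l\le k$. Then
\[
e_{kj}\le C\,\frac{\delta_j}{\gamma G^2}.
\]
\end{lemma}

\begin{proof}
We have $\|V_i\|\le K$, and $K\ge2$ because $y_j^Tw_j=1$. In the two-loop recursion $q_i=V_iq_{i+1}$, so $|q_i|\le K^{k-i}G$ and $|\tau_i|\le K^m$. From $z_{i+1}=V_i^Tz_i+\delta_i\tau_iw_i$ we get
\[
|z_{k'}|\le\gamma GK^m,\qquad |z_{i+1}|\le K|z_i|+\gamma GK^{m+1}.
\]
Hence, for $k'\le i<k$,
\[
|z_i|\le\gamma GmK^{2m-1},\qquad |\beta_i|\le\gamma G^2(m+1)K^{2m}.
\]
Also $|y_j^Tw_l|=e_{lj}|g_l^Tw_l|\le Ke_{lj}$. Dividing \eqref{ident} by $g_k^TH_kg_k$ gives
\[
e_{kj}\le B\Bigl(\frac{\delta_j}{\gamma G^2}+\sum_{j<l<k}e_{lj}\Bigr).
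\]
The same inequality holds with $k$ replaced by any of $j+1,\ldots,k$. So each additional term multiplies the quantity in parentheses by at most $1+B$, and the result follows from $k-j\le m$.
\end{proof}

\subsection{Piecewise Linear Functions in General Position}

\textbf{Assumption 1.} The function \eqref{fdef} is bounded below, and
\begin{enumerate}
\item[(i)] any $n$ or fewer of the vectors $a_1,\ldots,a_p$ are linearly independent;
\item[(ii)] at most $n+1$ pieces are active at any point.
\end{enumerate}
Condition (i) is the Haar condition \cite{Che66}. Condition (ii) holds if any $n+2$ of the vectors $(a_i,b_i,1)\in\R^{n+2}$ are linearly independent. So both hold for almost all data. Since $f$ is bounded below, $0$ is a convex combination of at most $n+1$ of the $a_i$. By (i), it is then interior to their convex hull. Hence the level sets of $f$ are bounded.

Let $G=\max_i|a_i|$, and choose $\sigma>0$ such that
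\begin{equation}\label{sigma}
\Bigl|\sum_{i\in J}\mu_ia_i\Bigr|\ge\sigma\sum_{i\in J}|\mu_i|
\end{equation}
for all scalars $\mu_i$ and all sets $J$ of at most $n$ indices. Writing $d=\sum_{i\in J}\mu_ia_i$ and $|d|^2=\sum_{i\in J}\mu_ia_i^Td$, we see that for such $J$,
\begin{equation}\label{dual}
\sigma|d|\le\max_{i\in J}|a_i^Td|\qquad\text{for all }d\in\spn\{a_i:i\in J\}.
\end{equation}
If $m\le n-1$, then \eqref{aff} and \eqref{sigma} give
\begin{equation}\label{lower}
|g_k^Td_k|=g_k^TH_kg_k\ge\gamma\sigma^2\qquad\text{for all }k.
\end{equation}

\begin{lemma}\label{bdd}
Consider a run under Assumption~1 with $m\le n-1$. For every $L$ there is an $L'$, independent of $k$, such that if $|w_j|\le L$ for $k'\le j<k$, then $|d_k|\le L'|g_k^Td_k|$ and $|w_k|\le L'$.
\end{lemma}

\begin{proof}
The $\delta_j$ are bounded because the level sets are. So $\|H_k\|$ and $|d_k|$ are bounded in terms of $L$. Now use \eqref{lower}, \eqref{AW} and $|w_k|=\alpha_k|d_k|/|g_k^Td_k|$.
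\end{proof}

\begin{corollary}\label{depth}
Under Assumption~1 with $m\le n-1$, a run for which $\{w_k\}$ is bounded converges to a point where at least $m+2$ pieces are active.
\end{corollary}

\begin{proof}
By Lemma~\ref{bdd} and \eqref{AW}, $\sum|s_k|<\infty$. So $x_k$ converges and $\delta_k\to0$. Lemma~\ref{conj} gives $\epsilon_k\to0$, and by \eqref{new} any $m+2$ consecutive gradients are eventually distinct. Near the limit, only pieces active at the limit can be active.
\end{proof}

\section{Convergence with $n-1$ Updates}\label{sec:conv}

Throughout this section $m=n-1$. In \S\ref{sec:reg} and \S\ref{sec:glob}, Assumption~1 holds.

\subsection{Persistence of Regular Directions}\label{sec:reg}

Lemma~\ref{conj} turns a bound on the $w_j$ into near orthogonality. What is special about $m=n-1$ is that near orthogonality in turn gives a bound on $w_k$. Call the direction $d_k$ \emph{regular} if
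\begin{equation}\label{reg}
\epsilon_k\le\frac{1-c_2}2\qquad\text{and}\qquad|d_k|\le\frac2\sigma\,|g_k^Td_k|.
\end{equation}
Let $C$ be given by \eqref{Cdef} with $M=2/(\sigma(1-c_2))$, and define
\begin{equation}\label{Delta}
\Delta=\frac{c_1(1-c_2)\sigma G}{8C}.
\end{equation}
This constant depends only on $n$, $G$, $\sigma$, $c_1$ and $c_2$.

\begin{lemma}\label{persist}
Let $i=\max(0,k-2m)$. If $d_j$ is regular for $i\le j<k$ and $f_i-f_k\le\gamma\Delta$, then $d_k$ is regular and
\begin{equation}\label{epsk}
\epsilon_k\le\frac{1-c_2}2\cdot\frac{f_{k'}-f_k}{\gamma\Delta}.
\end{equation}
\end{lemma}

\begin{proof}
For $i\le j<k$, \eqref{AW} and \eqref{reg} give $|w_j|\le M$ and
\[
\delta_j\le2G|s_j|\le\frac{4G}{c_1\sigma}(f_j-f_{j+1})
=\frac{(1-c_2)G^2}{2C\Delta}(f_j-f_{j+1})\le\gamma G^2.
\]
By \eqref{lower}, Lemma~\ref{conj} applies, and summing its conclusion over $j$ gives \eqref{epsk}.

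Applying \eqref{new} at iterations $k',\ldots,k-1$ shows that $g_{k'},\ldots,g_k$ are distinct. Their span contains $d_k$: for $k\le m$ this is \eqref{span}, and for $k\ge m$ there are $n$ of them, so they span $\R^n$. Hence \eqref{dual} and \eqref{slopes} give $\sigma|d_k|\le(1+\epsilon_k)|g_k^Td_k|$, so $d_k$ is regular.
\end{proof}

\begin{lemma}\label{limit}
Suppose that all but finitely many directions of a run are regular. Then $f$ has a unique minimizer $x_*$, the iterates converge to it, the gradients are eventually periodic with period $n+1$, and, with $f_*=f(x_*)$,
\begin{equation}\label{rate}
\limsup_{k\to\infty}\frac{f_{k+n}-f_*}{f_k-f_*}\le1-c_1.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{AW} and \eqref{reg}, $\sum|s_k|<\infty$, so $x_k$ converges to some point $x_*$. By \eqref{epsk}, $\epsilon_k\to0$. For large $k$, any $n+1$ consecutive gradients are distinct by \eqref{new}, and they belong to pieces active at $x_*$. By Assumption~1(ii), exactly $n+1$ pieces are active there, and they are visited cyclically.

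Their gradients satisfy a nontrivial linear relation, and by Assumption~1(i) none of its coefficients is zero. Scale the relation so that the sum $S$ of the coefficients is $0$ or $1$. Let $\lambda_j$ be the coefficient of $g_j$, so that $\lambda_j$ is periodic in $j$ and
\[
\sum_{j=k-m}^{k+1}\lambda_jg_j=0.
\]
Multiply this by $w_k$. By \eqref{slopes} and \eqref{AW}, $g_j^Tw_k=-\alpha_k+o(1)$ for $k-m\le j\le k$, while $g_{k+1}^Tw_k=1-\alpha_k$. Therefore
\[
\lambda_{k+1}=S\alpha_k+o(1).
\]
The left side is periodic and nonzero, and $\alpha_k>0$. Hence $S=1$ and every $\lambda_j$ is positive. So $0$ is interior to $\partial f(x_*)$, and $x_*$ is the unique minimizer.

For the rate, take $k$ large and let $c=c_1/(1+\max_{k-n\le l<k}\epsilon_l)$. Let $\ell_j$ denote the affine piece active at $x_j$. If $k-n\le j\le l<k$, then $l-j\le m$, so \eqref{slopes} and \eqref{AW} give $g_j^Ts_l\ge-(f_l-f_{l+1})/c$. Summing over $l$,
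\begin{equation}\label{piece}
\ell_j(x_k)\ge f_j+g_j^T(x_k-x_j)\ge f_j-\frac{f_j-f_k}c\qquad(k-n\le j\le k).
\end{equation}
The function $\sum_{j=k-n}^k\lambda_j\ell_j$ is constant, with value $f_*$. With $F=\sum_{j=k-n}^k\lambda_jf_j\le f_{k-n}$, averaging \eqref{piece} gives $f_*\ge F-(F-f_k)/c$. That is,
\[
f_k-f_*\le(1-c)(F-f_*)\le(1-c)(f_{k-n}-f_*).
\]
Since $c\to c_1$, this proves \eqref{rate}.
\end{proof}

\subsection{Global Convergence}\label{sec:glob}

\begin{theorem}\label{main}
Let $f$ satisfy Assumption~1. Consider any run of Algorithm~1 with $m=n-1$, using any Armijo-Wolfe line search. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $\gamma\ge(f(x_0)-\min f)/\Delta$, with $\Delta$ given by \eqref{Delta};
\item[(b)] $\displaystyle\liminf_{k\to\infty}\ \max_{k-m\le j<k}\ |s_j|/(s_j^Ty_j)<\infty$;
\item[(c)] $n\le3$.
\end{enumerate}
Then $x_k$ converges to the unique minimizer of $f$, and the rate \eqref{rate} holds.
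\end{theorem}

\begin{proof}
By Lemma~\ref{limit}, it suffices to show that all but finitely many directions are regular.

(a) Lemma~\ref{persist} and induction from $k=0$ show that every direction is regular.

(b) Applying Lemma~\ref{bdd} $5m$ times, we find a constant $L$ and arbitrarily large indices $i$ such that
\[
|w_j|\le L,\qquad|d_j|\le L|g_j^Td_j|\qquad(i\le j<i+5m).
\]
For these $j$ we have $\delta_j\le2GL(f_j-f_{j+1})/c_1$, which tends to zero as $i\to\infty$. So, for large $i$, Lemma~\ref{conj} with $M=L$ gives $\epsilon_j\le(1-c_2)/2$ for $i+2m\le j<i+5m$. For $i+3m\le j<i+5m$, the $n$ gradients $g_{j-m},\ldots,g_j$ are then distinct by \eqref{new}, and $d_j$ is regular by \eqref{dual} and \eqref{slopes}. We now have $2m$ consecutive regular directions. If $i$ is also so large that $f_i-\lim f_k\le\gamma\Delta$, Lemma~\ref{persist} shows that all later ones are regular.

(c) We verify (b). If $n=2$, then $w_k$ has bounded inner products with the distinct gradients $g_k$ and $g_{k+1}$, so it is bounded by \eqref{dual}.

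Let $n=3$, and suppose that $\max(|w_{k-1}|,|w_k|)\to\infty$. Let $j\to\infty$ along a subsequence with $|w_j|\to\infty$. Then $\delta_j=|s_j|/|w_j|\to0$. The secant equation gives $y_j^Td_{j+1}=-(1-\alpha_j)\delta_j$, so $e:=e_{j+1,j}\to0$ by \eqref{lower}. By the Wolfe condition, $g_j$, $g_{j+1}$ and $g_{j+2}$ are eventually distinct. Their inner products with $w_{j+1}$ are bounded, so $w_{j+1}$ is bounded, and consequently $|w_{j+2}|\to\infty$. Thus $d=d_{j+2}$ satisfies $g_{j+2}^Td=o(|d|)$, and $|d|\to\infty$ by \eqref{lower}. Also $y_{j+1}^Td=-s_{j+1}^Tg_{j+2}$ is bounded. To contradict \eqref{dual}, it remains to show that $y_j^Td=o(|d|)$.

Let $H=H_{j+2}$ and $Q=\gamma V_j^TV_j+\delta_jw_jw_j^T$, with associated norms $|\cdot|_H$ and $|\cdot|_Q$. We have $|y_j|_Q=\sqrt{\delta_j}$. The identity $V_ig_{i+1}=g_i+\alpha_iy_i$, for $i=j$ and $i=j+1$, shows that $|g_{j+1}|_Q$ is bounded and that
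\[
\alpha_{j+1}|y_{j+1}|_Q\le|g_{j+2}|_H+|g_{j+1}|_Q.
\]
Since $|y_j^Tw_{j+1}|=e\alpha_{j+1}$, it follows, using \eqref{lower}, that
\[
|y_j|_H\le\sqrt{\delta_j}+e\alpha_{j+1}\bigl(|y_{j+1}|_Q+\sqrt{\delta_{j+1}}\bigr)=o(|g_{j+2}|_H).
\]
By the Cauchy-Schwarz inequality, $y_j^Td=o(|g_{j+2}^Td|)$, as required.
\end{proof}

Because $0$ is interior to $\partial f(x_*)$, the distance $|x_k-x_*|$ is at most a constant times $f_k-f_*$, so the iterates converge R-linearly too. Note that \eqref{rate} counts iterations. By \eqref{lower}, $t_k\to0$, so a bisection search started at $t=1$ needs more and more function evaluations. This agrees with the observations on the unscaled method in \cite{AO20}.

Condition (b) asks only that, infinitely often, the angles between $s_j$ and $y_j$ for the stored pairs stay away from $\pi/2$. By \eqref{AW} it holds whenever the angle between $d_k$ and $-g_k$ stays away from $\pi/2$. Such an angle condition is of no help to the scaled method: the failing sequences of \cite{AO21} satisfy it, even when $n=2$ and $m=1$. For Algorithm~1 it can be enforced in the usual way.

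\begin{corollary}\label{safe}
Let $f$ satisfy Assumption~1, let $m=n-1$, and let $0<\theta\le\sigma/(2G)$. Modify Algorithm~1 so that it discards the stored pairs and restarts from $x_k$ whenever $|g_k^Td_k|<\theta|g_k||d_k|$. Then, for every $\gamma>0$ and every run, only finitely many restarts occur, $x_k$ converges to the minimizer, and \eqref{rate} holds.
\end{corollary}

\begin{proof}
Regular directions pass the test. So, by Lemma~\ref{persist}, a restart at an iterate with $f_i-\lim f_k\le\gamma\Delta$ is the last one. After the last restart we have a run of Algorithm~1 with $|d_k|\le|g_k^Td_k|/(\theta\sigma)$, and Theorem~\ref{main}(b) applies.
\end{proof}

\subsection{Local Convergence for Smooth Pieces}

\begin{theorem}\label{smooth}
Let $f=\max_{1\le i\le p}\phi_i$, where the $\phi_i:\R^n\to\R$ are convex and continuously differentiable. Suppose that exactly $n+1$ of them are active at $x_*$, and that $0$ is interior to the convex hull of their gradients there. Let $m=n-1$ and let $\gamma>0$ be arbitrary. Then every run started sufficiently close to $x_*$ converges to $x_*$, and \eqref{rate} holds.
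\end{theorem}

\begin{proof}
The $n+1$ gradients at $x_*$ are affinely independent, any $n$ of them are linearly independent, and $f(x)-f_*$ is at least a positive multiple of $|x-x_*|$. So there are $G,\sigma>0$ such that, in any sufficiently small ball about $x_*$:
\begin{itemize}
\item only these $n+1$ functions can be active, and they all agree only at $x_*$;
\item their gradients have norm at most $G$, and \eqref{sigma} holds for gradients of at most $n$ different functions, evaluated at arbitrary points of the ball;
\item any two gradients of the same function differ by less than $\sigma(1-c_2)/4$.
\end{itemize}
Take $x_0$ so that its level set lies in such a ball and $f_0-f_*\le\gamma\Delta$. Suppose that $d_k$ is regular and that $g_{k+1}$ comes from the same function as $g_j$, where $k'\le j\le k$. Then
\[
y_k^Td_k\le|g_{k+1}-g_j||d_k|+(g_j-g_k)^Td_k<(1-c_2)|g_k^Td_k|,
\]
contradicting \eqref{wolfe}. So, if all directions before $d_k$ are regular, then $g_{k'},\ldots,g_k$ come from different functions, and \eqref{dual} and \eqref{lower} apply to them. The proof of Lemma~\ref{persist} now shows by induction that every direction is regular and that $\epsilon_k\to0$. Hence $x_k$ converges and the $n+1$ functions are visited cyclically, so the limit is $x_*$.

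By convexity, \eqref{piece} holds with $\ell_j$ denoting the function active at $x_j$. Let $\lambda_j$ be the convex weights with which the gradients at $x_*$ sum to zero. Then
\[
\sum_{j=k-n}^k\lambda_j\ell_j(x_k)=f_*+o(|x_k-x_*|)=f_*+o(f_k-f_*).
\]
Averaging \eqref{piece} as before gives $(1-o(1))(f_k-f_*)\le(1-c)(f_{k-n}-f_*)$.
\end{proof}

\section{Failure with Fewer Updates and with $n$ Updates}\label{sec:fail}

We first show that the number $m+2$ in Corollary~\ref{depth} cannot be increased. Let $e_i$ denote the coordinate vectors.

\begin{theorem}\label{few}
Let $1\le m\le n-2$, let $N=m+2$, and define
\[
v_i=e_i-\frac1N(e_1+\cdots+e_N)\in\R^n,\qquad i=1,\ldots,N.
\]
There are $\rho,L>0$, depending only on $m$, $n$, $c_1$ and $c_2$, with the following property. Suppose $|a_i-v_i|\le\rho$ for each $i$, and Algorithm~1 is applied to $h(x)=\max_{i\le N}a_i^Tx$ with $|x_0|\le\rho\gamma$, using any Armijo-Wolfe line search. Then $h$ is bounded below along every search direction, and every run satisfies $\sum_k|s_k|\le L|x_0|$.
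\end{theorem}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Since $N\le n$, the $a_i$ are generically linearly independent. Then $h$ is unbounded below, and yet the iterates converge. For example, the function
\[
a\Bigl(\max_{i\le N}x^{(i)}-\frac1N\sum_{i=1}^Nx^{(i)}\Bigr)+\sum_{i=1}^nx^{(i)}
\]
is unbounded below, but every run of unscaled L-BFGS-$m$ on it converges once $a\ge\max(\sqrt n,|x_0|)/\rho$. This function plays the role for the unscaled method that \eqref{two} plays for the scaled one.

Failure with $m=n$ has a different cause. After $n$ steps with the orthogonality property of Lemma~\ref{conj}, the stored updates all but erase the initial matrix. The next direction is then determined by the small numbers $\delta_j$, and it need not be parallel to an edge.

\begin{theorem}\label{many}
Let $m=n\ge2$. There are affinely independent $a_0,\ldots,a_n\in\R^n$, any $n$ of them linearly independent, such that $h(x)=\max_ia_i^Tx$ is unbounded below and the following holds. For all $0<c_1<c_2<1$, every $\gamma>0$ and every neighborhood of $0$, some run of Algorithm~1 on $h$ stays in that neighborhood and converges to $0$.
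\end{theorem}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{corollary}\label{iff}
Let $1\le m\le n$. The following statement is true if and only if $m=n-1$: for every $f$ satisfying Assumption~1 and every bounded set of starting points, all runs converge to the minimizer when $\gamma$ is sufficiently large.
\end{corollary}

\begin{proof}
For $m=n-1$ this is Theorem~\ref{main}(a). Otherwise take $h$ from Theorem~\ref{few}, with linearly independent $a_i$, or from Theorem~\ref{many}. Add $n+1$ pieces with very negative constant terms, whose gradients have $0$ interior to their convex hull. If these pieces are chosen generically, the resulting $f$ satisfies Assumption~1. It agrees with $h$ on an open ball about $0$ as large as we wish, and this ball contains no minimizer of $f$. For every $\gamma$, the two theorems give a run on $h$ that stays in the closed unit ball and converges. This is also a run on $f$.
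\end{proof}

\section{Concluding Remarks}\label{sec:end}

We have shown that L-BFGS with $n-1$ updates of a large fixed multiple of the identity minimizes convex piecewise linear functions in general position, asymptotically using $O(n/c_1)$ iterations per digit of accuracy. No other number of updates up to $n$ has this property. For $n=2$, where both scaled L-BFGS and full BFGS can fail, unscaled memoryless BFGS converges with no restriction on the starting point.

Several questions remain. For $n\ge4$ we have not proved convergence with $\gamma=1$ from an arbitrary point, unless condition (b) of Theorem~\ref{main} holds or the angle test is used. The threshold in condition (a) contains the factor $C=K^{O(n^2)}$, which we have not tried to optimize. Theorem~\ref{many} uses selected starting points and steplengths, so it identifies a way in which $n$ updates can fail but does not show how often this happens in the experiment of \cite{AO21}. Finally, we have not treated $m>n$, or vertices with more than $n+1$ active pieces, such as those arising in $\ell_1$ regression.

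\appendix

\section{Proof of Theorem \ref{few}}\label{appA}

In any run,
\begin{equation}\label{formal}
w_k=\frac{H_kg_k}{y_k^TH_kg_k},
\end{equation}
and $H_k/\gamma$ is a polynomial in the quantities $w_j$, $y_j$ and $\eta_j=\delta_j/\gamma$ for $k'\le j<k$. In both appendices we regard \eqref{formal} as a recursion for $w_k$, driven by \emph{prescribed} sequences $g_k$ and $\eta_k\ge0$. Relations \eqref{aff}--\eqref{span} remain valid.

\emph{The reference solution.} Extend $v_i$ periodically in $i$, and take $g_k=v_k$ and $\eta_k=0$. The $v_i$ sum to zero, and any $m+1$ of them form a basis of their span $E$. Put
\[
w_k^*=-(v_{k'}+\cdots+v_k),
\]
so that $w_k^*=v_{k+1}$ for $k\ge m$. With $\nu_k=(k-k'+1)/N\in(0,1)$,
\begin{equation}\label{refslopes}
v_i^Tw_k^*=\begin{cases}\nu_k-1&\text{if }v_i\in\{v_{k'},\ldots,v_k\},\\ \nu_k&\text{otherwise.}\end{cases}
\end{equation}
In particular $y_k^Tw_k^*=1$ and $y_j^Tw_k^*=0$ for $k'\le j<k$.

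We claim that $-H_kg_k$ is a positive multiple of $w_k^*$, so that $w_k=w_k^*$. Assume this for smaller indices. By \eqref{ident}, $H_kg_k$ is orthogonal to $y_{k'},\ldots,y_{k-1}$. By \eqref{span}, it lies in $\spn\{v_{k'},\ldots,v_k\}$. These conditions define the line through $w_k^*$. The sign follows from $g_k^Tw_k^*<0$ and from $g_k^TH_kg_k>0$, which holds by \eqref{aff}.

\emph{Stability.} Keep the same $g_k$ and $\eta_k$. Let $X_k=(w_{k-m},\ldots,w_{k-1})$, and let $T$ be the map $X_{2m}\mapsto X_{2m+N}$. It is smooth near its fixed point $X_{2m}^*$. Start near this point, and split $w_k=w_k^E+w_k^\perp$ along $E$ and $E^\perp$. For $j\ge2m$, \eqref{formal} gives $y_j^Tw_j=1$, so \eqref{ident} and induction on $l$ give $y_j^Tw_l=0$ for $j<l\le j+m$. Therefore $w_l^E=w_l^*$ for all $l\ge3m$.

The vectors $q_j$ and the coefficients $\beta_j$ depend only on the components in $E$, so for $k\ge4m$ they have their reference values. Dividing the two-loop recursion by $y_k^TH_kg_k$ gives
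\[
w_k=\hat q+\sum_{j=k-m}^{k-1}\hat\beta_jw_j,
\]
where $\hat q\in E$ is a multiple of $q_{k-m}$. In the reference solution $q_j^Tw_j^*=0$, and $y_i^Tw_j^*=0$ for $k-m\le i<j$. So $\hat q$ is orthogonal to each $w_j^*$ in the sum. Thus $\sum\hat\beta_jv_{j+1}$ is the orthogonal projection of $v_{k+1}$ onto $\spn\{v_{k-m+1},\ldots,v_k\}$. This projection is
\[
\tfrac12(v_{k+1}+v_{k+2})=-\tfrac12(v_{k-m+1}+\cdots+v_k).
\]
Hence every $\hat\beta_j$ equals $-\frac12$, and
\[
w_k^\perp=-\tfrac12\bigl(w_{k-1}^\perp+\cdots+w_{k-m}^\perp\bigr)\qquad(k\ge4m).
\]
The characteristic polynomial of this recurrence does not vanish at $1$, and its product with $z-1$ is $z^{m+1}-\frac12z^m-\frac12$. A root with $|z|\ge1$ would satisfy $z^{-1}+z^{-m-1}=2$, forcing $z=1$. So all the roots lie in the open unit disk.

It follows that the derivative of $T^r$ at $X_{2m}^*$ tends to zero as $r\to\infty$. Fix $r$ so that $T^r$ maps every sufficiently small closed ball about $X_{2m}^*$ into the concentric ball of half the radius. Given such a ball, suppose $|g_j-v_j|\le\rho'$ and $0\le\eta_j\le\rho'$ for all $j$. If $\rho'$ is small enough, then by uniform continuity the first $2m$ steps of the perturbed recursion lead into the ball, and each following group of $rN$ steps maps the ball into itself. So $d_k/\gamma$ can be kept as close as we wish to its reference value, uniformly in $k$.

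There are only finitely many reference values. In view of \eqref{refslopes}, we can therefore fix $\rho'$ and $L_0$ with the following property. If $|a_i-v_i|\le\rho'$ for all $i$, the gradients $g_0,\ldots,g_k$ follow a cyclic ordering of $a_1,\ldots,a_N$, and $\eta_j\le\rho'$ for $j<k$, then
\begin{equation}\label{three}
|d_k|\le L_0|g_k^Td_k|,\qquad
\begin{cases}a_i^Td_k<c_2\,g_k^Td_k&\text{if }a_i\in\{g_{k'},\ldots,g_k\},\\ a_i^Td_k>0&\text{otherwise.}\end{cases}
\end{equation}
The same constants serve for every ordering, because permutations of the coordinates are orthogonal and permute the $v_i$.

\emph{The iterates.} Let
\[
L=6L_0/c_1,\qquad\rho=\min\{1,\ \rho',\ c_1/(2L_0),\ \rho'/(4L)\}.
\]
The mean $\bar a$ of the $a_i$ satisfies $|\bar a|\le\rho$, and $\varphi(x)=h(x)-\bar a^Tx$ satisfies $0\le\varphi(x)\le3|x|$. Suppose the hypotheses of \eqref{three} hold up to iteration $k$, as they do for $k=0$. Some piece increases along $d_k$, so $h$ is bounded below along it. The Wolfe condition forces $g_{k+1}\notin\{g_{k'},\ldots,g_k\}$, so the gradients continue to follow a cyclic ordering. For $j\le k$, the Armijo condition gives
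\[
\varphi(x_j)-\varphi(x_{j+1})\ge\Bigl(\frac{c_1}{L_0}-\rho\Bigr)|s_j|\ge\frac{c_1}{2L_0}|s_j|.
\]
Hence $\sum_{j\le k}|s_j|\le L|x_0|$. Finally, $\eta_k\le4|s_k|/\gamma\le4L\rho\le\rho'$, which completes the induction.

\section{Proof of Theorem \ref{many}}\label{appB}

Like the example for full BFGS in \cite{Xie26}, the construction rests on a self-similar cycle at a non-optimal vertex. We prescribe $g_k$ and $\delta_k$, compute $w_k$ from \eqref{formal}, and only then define the iterates.

\emph{The function.} Let $\lambda\in\R^{n+1}$, indexed by $0,\ldots,n$, have $\lambda_1=-1/(2n-1)$ and all other entries $2/(2n-1)$. The entries sum to one, and the partial sums $\Lambda_j=\lambda_0+\cdots+\lambda_j$ satisfy $1/(2n)<\Lambda_j<1$ for $j<n$. Take affinely independent $a_i$ with $\sum\lambda_ia_i=0$. Up to scale this is their only linear relation. So any $n$ of them are independent, $0$ is outside their convex hull, and $h$ is unbounded below. For $u\in\R^{n+1}$, let $[u]\in\R^n$ be the unique vector with
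\[
a_i^T[u]=u_i-\lambda^Tu\qquad(i=0,\ldots,n).
\]

Let $\pi$ be the permutation with
\[
(\pi(0),\ldots,\pi(n))=(n,1,0,2,3,\ldots,n-1),
\]
which is $(2,1,0)$ if $n=2$. Since $\lambda_{\pi(i)}=\lambda_i$, there is a linear map $R$, of finite order, with $a_{\pi(i)}^TRx=a_i^Tx$ for all $i$ and $x$. Call iterations $tn,\ldots,tn+n-1$ \emph{round} $t$. For $0\le r<n$ and small $\kappa,\varepsilon>0$, prescribe
\[
g_{tn+r}=a_{\pi^t(r)},\qquad\delta_{tn+r}=\gamma\varepsilon\kappa^t\omega_r,
\]
where $\omega_0=1/3$ and $\omega_r=(12n)^{1-r}$ for $r\ge1$. The formula for $g_{tn+r}$ also holds for $r=n$, because $\pi(0)=n$.

\emph{The reference directions.} Let $\chi_i=\sum_{j=i}^{n-1}\omega_j\Lambda_j$, so that $\chi_0>\cdots>\chi_n=0$ and $\chi_1<2$. With $e_0,\ldots,e_n$ the coordinate vectors of $\R^{n+1}$, set
\[
u^0=\chi/\chi_1,\qquad u^1=e_0,\qquad u^r=\frac1{\chi_r}\sum_{j=r}^{n-1}\chi_je_j\quad(2\le r<n).
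\]
Define $w^*_{n+r}=[u^r]$, and extend this to all $k\ge0$ by $w^*_{k+n}=Rw^*_k$. The vector $u^r$ is nonnegative, vanishes at $\pi(0),\ldots,\pi(r)$, and equals $1$ at $\pi(r+1)$. So the $w_k^*$ satisfy
\begin{equation}\label{tri}
y_l^Tw_l=1,\qquad y_j^Tw_l=0\quad\text{for $j<l$ in the same round.}
\end{equation}
Moreover $\alpha_r^*:=-g_{tn+r}^Tw^*_{tn+r}=\lambda^Tu^r$ lies in $(0,1)$. This is immediate for $r\ge1$. For $r=0$ it follows from $\lambda^T\chi=\sum_j\omega_j\Lambda_j^2$ and $\omega_0\Lambda_0^2<\omega_1\Lambda_1(1-\Lambda_1)$.

All these inner products are preserved by linear changes of variables, and we now choose the variables. Consider the matrix $(g_i^Tw_l^*)_{0\le i,l<n}$. Subtracting consecutive rows and using \eqref{tri} shows that its leading minor of order $r+1$ is $\pm\alpha_r^*\ne0$. So it is the product of a nonsingular lower and a nonsingular upper triangular matrix. Choose variables in which $w_0^*,\ldots,w_{n-1}^*$ are the columns of the upper factor. Then $g_0^T,\ldots,g_{n-1}^T$ are the rows of the lower factor, and
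\begin{equation}\label{flags}
\spn\{g_0,\ldots,g_r\}=\spn\{w_0^*,\ldots,w_r^*\}\qquad(r<n).
\end{equation}

\emph{The reference iterates.} The vector $U=\sum_r\omega_ru^r$ has strictly decreasing entries. Indeed, $U_0>U_1$ and $U_{n-1}>U_n=0$. For $1\le j<n$ we have $U_j=\chi_jT_j$, where $T_1=\omega_0/\chi_1>1/6$ and $T_j=T_{j-1}+\omega_j/\chi_j$. Thus
\[
U_{j-1}-U_j=\omega_{j-1}\Bigl(\Lambda_{j-1}T_{j-1}-\frac1{12n}\Bigr)>0\qquad(2\le j<n).
\]
Let $x_k^*=-\sum_{j\ge k}\delta_jw_j^*$, and define $U'$ by $U'_{\pi(i)}=U_i$. For $0\le r\le n$,
\begin{equation}\label{pos}
x^*_{n+r}=-\gamma\varepsilon\kappa\Bigl[\ \sum_{l=r}^{n-1}\omega_lu^l+\kappa U'+O(\kappa^2)\Bigr].
\end{equation}
The active pieces at this point correspond to the smallest entries of the vector in brackets. The sum vanishes at $\pi(0),\ldots,\pi(r)$ and is positive elsewhere. Among these $r+1$ indices, $U'$ is smallest only at $\pi(r)$. So for small $\kappa$ the only active piece is the prescribed one. Next,
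\[
h(x^*_{k+1})-h(x^*_k)=\delta_kg_k^Tw_k^*+y_k^Tx^*_{k+1}.
\]
For $k=n+r$ with $r<n$, the first term is $-\gamma\varepsilon\kappa\,\omega_r\alpha_r^*$, and by \eqref{pos} the second is $\gamma\varepsilon\,O(\kappa^2)$. So the Armijo inequality holds strictly for small $\kappa$. Fix such a $\kappa$. Since $x^*_{k+n}=\kappa Rx^*_k$, these strict inequalities hold in every round $t$, with margins proportional to $\gamma\varepsilon\kappa^t$.

\emph{The true directions.} We claim that the solution of \eqref{formal} exists for small $\varepsilon$ and satisfies
\begin{equation}\label{shadow}
\sup_k|w_k-w_k^*|\to0\qquad\text{as }\varepsilon\to0.
\end{equation}
Let $G=\max|a_i|$ and $M=1+\max|w_k^*|$. We show by induction that in each round $t$,
\begin{equation}\label{ind}
w_k=w_k^*+o(1),\qquad g_k^TH_kg_k\ge\gamma\sigma^2\quad\text{unless }k=tn,
\end{equation}
where $\sigma>0$ and the $o(1)$ term are independent of $t$. From the preceding rounds, the induction step will use only the bound $|w_k|\le M$ and the lower bound in \eqref{ind}, so errors do not accumulate. By Lemma~\ref{conj}, these two bounds imply
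\begin{equation}\label{near}
y_j^Tw_l=O(\varepsilon\kappa^t)\qquad\text{for $j<l$ in round }t.
\end{equation}

In round $0$, the lower bound follows from \eqref{aff}. Proceeding through $r=0,\ldots,n-1$, the vector $d_r/|g_r^Td_r|$ lies in $\spn\{g_0,\ldots,g_r\}$ and has inner product $-1$ with $g_r$. By Lemma~\ref{conj}, it has inner products $O(\varepsilon)$ with $y_0,\ldots,y_{r-1}$. By \eqref{flags} and \eqref{tri}, it equals $w_r^*/\alpha_r^*+O(\varepsilon)$. This proves \eqref{ind} for $t=0$.

Now pass from round $t$ to round $t+1$. We will not use \eqref{flags}, and there are only finitely many powers of $\pi$. So, after relabeling the pieces, we may number these two rounds $0$ and $1$, with $\varepsilon$ replaced by $\eta=\varepsilon\kappa^t$.

At the first iteration of the new round,
\[
H_n=\gamma P^TP+\sum_{j<n}\delta_j\zeta_j\zeta_j^T,\qquad P=V_0\cdots V_{n-1},\quad\zeta_j=V_{n-1}^T\cdots V_{j+1}^Tw_j.
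\]
The vectors $y_l=a_{l+1}-a_l$, $l<n$, form a basis. By \eqref{near} and $V_ly_l=0$, we have $Py_l=O(\eta)$, $\zeta_j^Ty_j=1+O(\eta)$, and $\zeta_j^Ty_l=O(\eta)$ for $l\ne j$. Hence $P^TP=O(\eta^2)$ and $\zeta_j=-[e_0+\cdots+e_j]+O(\eta)$. Since $g_n=a_n$, we get $\zeta_j^Tg_n=\Lambda_j+O(\eta)$, so
\[
d_n=\gamma\eta\bigl([\chi]+O(\eta)\bigr),\qquad w_n=w_n^*+O(\eta).
\]

For $1\le r<n$ we have $H_{n+r}/\gamma=P_r^TP_r+O(\eta)$, where $P_r=V_r\cdots V_{n+r-1}$. Let $\mathcal K$ be the compact set of tuples $(w_0,\ldots,w_{n-1})$ satisfying \eqref{tri} and $|w_l|\le M$. By \eqref{near} and compactness, the true tuple is within $o(1)$ of $\mathcal K$. Let us evaluate $P_r$ at any tuple in $\mathcal K$, taking $w_{n+l}=w^*_{n+l}$ for $l<r$.

The kernel of $V_r\cdots V_{n-1}$ is $\spn\{y_r,\ldots,y_{n-1}\}$: the product annihilates these vectors by \eqref{tri}, and it changes any vector only by a combination of them. So the range of its transpose is $\spn\{[e_0],\ldots,[e_{r-1}]\}$. Since $y_n=a_1-a_n$, the matrix $V_n^T$ fixes all these vectors except $[e_1]$, which occurs only if $r\ge2$, and then
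\[
V_n^T[e_1]=[e_1-u^0]=-\bigl(\chi_0[u^1]+\chi_2[u^2]\bigr)/\chi_1.
\]
As $e_0=u^1$ and $\chi_je_j=\chi_ju^j-\chi_{j+1}u^{j+1}$ for $2\le j<r$, the image of this range under $V_n^T$ is $\spn\{w^*_{n+1},\ldots,w^*_{n+r}\}$. By \eqref{tri}, each $V_{n+l}^T$ with $1\le l<r$ annihilates $w^*_{n+l}$ and fixes the later vectors in this list. Therefore the range of $P_r^T$ is the line through $w^*_{n+r}$, and
\[
P_r^TP_r=\mu\,w^*_{n+r}(w^*_{n+r})^T
\]
for some $\mu>0$. By compactness, $\mu$ is bounded above and away from zero on $\mathcal K$, independently of $\sigma$.

For the true sequence, continuity and induction on $r$ now give
\[
d_{n+r}/\gamma=\mu\alpha_r^*w^*_{n+r}+o(1),\qquad g_{n+r}^TH_{n+r}g_{n+r}/\gamma=\mu(\alpha_r^*)^2+o(1).
\]
Choose $\sigma$ small enough for round $0$, with $\sigma^2$ less than the minimum of $\mu(\alpha_r^*)^2$ over $\mathcal K$, over $r$ and over the relabelings. Then, for small $\varepsilon$, \eqref{ind} and the bound $|w_k|\le M$ hold in the new round. This proves \eqref{shadow}.

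\emph{The run.} Define $x_k=-\sum_{j\ge k}\delta_jw_j$, so that $s_k=\delta_kw_k$ and $s_k^Ty_k=\delta_k$. In round $t$, \eqref{shadow} gives $x_k-x_k^*=\gamma\varepsilon\kappa^t\,o(1)$, uniformly in $t$. So, for small $\varepsilon$, the prescribed piece is the only one active at $x_k$, and the Armijo condition holds. Also $0<\alpha_k<1$, so $s_k$ is a positive multiple of $d_k$ and the Wolfe condition holds. Thus $\{x_k\}$ is a run of Algorithm~1. Since $|x_k|=O(\gamma\varepsilon\kappa^t)$, it converges to $0$, and it stays in any given neighborhood of $0$ if $\varepsilon$ is small enough.

\end{document}
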